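\documentclass[10pt]{amsart}
\usepackage{mathtools,amssymb,hyperref}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{asm}{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\opn}[1]{\operatorname{#1}}

\begin{document}
\title[Multiaffine ADMM without Slack Variables]{Multiaffine ADMM without Slack Variables:\\ Feasibility and Global Optimality on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the alternating direction method of multipliers (ADMM) for multiaffine constraints of degree two, without the usual range condition on the final block. The objective is quadratic in the blocks that multiply each other, and convex but possibly nonsmooth in the final block. We show that ADMM, with a small fixed penalty parameter and a tiny random perturbation of each warm start, solves the \emph{semidefinite relaxation} of the problem: after polynomially many iterations, the time averages of its iterates are nearly feasible and nearly globally optimal. The nonconvex constraints need not have a solution. In particular, ADMM with rank-one factors solves convex robust principal component analysis, whatever the rank of the solution, and attains the Goemans--Williamson ratio for max-cut up to an arbitrarily small error. For unperturbed biaffine ADMM, we prove that convergence to an infeasible point of a feasible problem can occur only from a null set of initial points, for every penalty parameter. For small penalty parameters and regular constraints, the same holds for convergence to a point that is not a global minimizer. These conclusions fail in degree three.
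\end{abstract}
\maketitle

\section{Introduction}
The \emph{alternating direction method of multipliers} (ADMM) is widely used on problems with the structure
$$
(P)\qquad \left\{\begin{array}{rl}\inf\limits_{x,z} & \phi(x,z)=f(x)+\psi(z)\\ & A(x)+Qz=0.\end{array}\right.
$$
Here $x=(x_1,\ldots,x_n)$, the map $Q$ is linear, and $A$ is \emph{multiaffine}, that is, affine in each block $x_i$ separately. The \emph{augmented Lagrangian} with \emph{penalty parameter} $\rho$ is
$$\Lag_\rho(x,z,w)=\phi(x,z)+\la w,A(x)+Qz\ra+\frac{\rho}{2}\|A(x)+Qz\|^2 .$$
When $n=2$, an iteration has three steps:
\begin{enumerate}
\item Minimize $\Lag_\rho$ over $x_1$, and then over $x_2$.
\item Minimize $\Lag_\rho$ over $z$.
\item Add $\rho(A(x)+Qz)$ to $w$.
\end{enumerate}

Gao, Goldfarb, and Curtis \cite{GGC}, building on the linearly constrained theory of \cite{WYZ}, proved that the limit points of this method are stationary. They require that $\rho$ be large, that $\psi$ be smooth, and that the \emph{range condition} $\opn{Im}(Q)\supseteq\opn{Im}(A)$ hold. Many natural formulations violate the last two requirements. One must then add penalized slack variables, which changes the problem, and it is suggested in \cite{GGC} that this limitation may be inherent to ADMM. Two of their observations point in that direction. On the problem $\min\{x_1^2+x_2^2: x_1x_2=1\}$, ADMM can converge to the infeasible point $(0,0)$. On a blind deconvolution problem made infeasible by noise, the iterates wander erratically.

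Later analyses of ADMM with nonlinear coupling retain a range condition and a smooth final block \cite{HP,CCEK}. The most recent of these \cite{CCEK} treats multiaffine constraints of degree two, and cites the same example to show that its range condition is indispensable. For linear coupling, a nonsmooth final block is allowed in \cite{LYCM} under an error bound. All of these results take $\rho$ large and yield stationary points or local minimizers.

In this paper, we drop the range condition and ask what ADMM computes on the exact formulation. We obtain three results.
\begin{enumerate}
\item With small $\rho$ and a tiny perturbation, the \emph{time averages} of the iterates solve the semidefinite relaxation of $(P)$ in polynomially many iterations (Theorem~\ref{main}). Iterates that do not settle down are therefore not a sign of failure: they sample a global solution of the relaxation. We need no constraint qualification, no smoothness of $\psi$, and no assumption on the iterates.
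\item Without perturbation, and for \emph{every} $\rho$, the behavior in the example of \cite{GGC} is confined to a null set of initial points. This holds for all biaffine constraints (Theorem~\ref{main2}).
\item Without perturbation, and for small $\rho$ and regular constraints, almost every run that converges does so to a \emph{global} minimizer (Theorem~\ref{main3}).
\end{enumerate}

It is classical that averaging Lagrangian minimizers along a dual subgradient method recovers a primal solution; see \cite{NO}. Low-memory semidefinite solvers \cite{YTFUC,SNS} likewise average rank-one matrices, each obtained from an eigenvalue computation, over a set of bounded trace. We do not claim a faster solver than these. The point is that ADMM has no inner solver and no trace bound: it makes one sweep of convex minimizations per multiplier update, on a Lagrangian that may be unbounded below. Guarantees based on the landscape of the Burer--Monteiro factorization require in general about $\sqrt{2m}$ columns for $m$ constraints \cite{BVB,WW}, whereas one column suffices for the averages.

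Our proof uses the coupling argument of \cite{JGNKJ} and the symmetric Gauss--Seidel decomposition (see \cite{LST}). Its main new element is an energy inequality that controls the bursts of $x$ which occur when the multiplier becomes dual infeasible. Theorems~\ref{main2} and~\ref{main3} are in the tradition of the saddle-avoidance results \cite{LPPSJR,LZL}. Those results require a nonsingular iteration map, which we do not have, and in Theorem~\ref{main2} there is no fixed point to avoid because the multipliers diverge. Instability of spurious fixed points of Douglas--Rachford splitting was studied for phase retrieval in \cite{FZ}.

\subsection{Organization of this paper}
Section~\ref{sec:problems} introduces the relaxation, and Section~\ref{sec:examples} gives examples. The main results are stated and discussed in Section~\ref{sec:main}. Section~\ref{sec:prelim} collects technical lemmas, which are proved in Appendix~\ref{apdx}. Section~\ref{sec:general} develops the basic estimates for ADMM, and Section~\ref{sec:conv} proves the theorems.

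\subsection{Notation and Definitions}
Throughout, $x\in\RR^N$ has $n\ge2$ blocks and $w\in\RR^m$. Variables, including matrix variables, carry the Euclidean norm, and linear maps carry the operator norm. We write $\|\cdot\|_*$ and $\|\cdot\|_{op}$ for the nuclear and spectral norms. The Jacobian of a map $A$ is $\nabla A$, and $\nabla_i$ is the derivative in $x_i$. For convex $h$, $\opn{prox}_{\rho h}=(I+\rho\,\partial h)^{-1}$. ``Null'' and ``almost every'' refer to Lebesgue measure.

\section{Quadratic Multiaffine Problems}\label{sec:problems}
Let $f$ be a quadratic function and let $A$ be multiaffine of degree at most two. Then
$$\ell(x,w):=f(x)+\la w,A(x)\ra=\tfrac12\la x,H(w)x\ra+\la b(w),x\ra+a(w),$$
where $H$, $b$, and $a$ are affine in $w$. Since $A$ is multiaffine, the diagonal blocks $D_1,\ldots,D_n$ of the symmetric matrix $H(w)$ do not depend on $w$. We call the problem \emph{homogeneous} if $b\equiv0$. We write $\nabla\ell$ for the gradient in $x$, and define
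$$h(w)=\sup_z\,\{-\la w,Qz\ra-\psi(z)\},\qquad d(w)=\inf_x\ell(x,w)-h(w),\qquad d^*=\sup_w d(w).$$
For all $x,z,w$, the ordinary Lagrangian $\Lag_0$ satisfies
\begin{equation}\label{eq:weak}
\Lag_0(x,z,w)\ge\ell(x,w)-h(w)\ge d(w).
\end{equation}

The \emph{relaxation} of $(P)$ minimizes $\mathbb{E}\,\phi(x,z)$ over random vectors $(x,z)$ with $\mathbb{E}[A(x)+Qz]=0$. It involves $x$ only through its first two moments, and it is the semidefinite relaxation of Shor \cite{Shor}. By \eqref{eq:weak}, $d^*$ is a lower bound for its value, and hence for the value of $(P)$.

\begin{defi}
Points $(x^1,z^1),\ldots,(x^K,z^K)$ form an \emph{$\epsilon$-solution of the relaxation} if
$$\frac1K\sum_{k=1}^K\phi(x^k,z^k)\le d^*+\epsilon\qquad\text{and}\qquad\Big\|\frac1K\sum_{k=1}^K\big(A(x^k)+Qz^k\big)\Big\|\le\epsilon .$$
\end{defi}
For every $w$, an $\epsilon$-solution satisfies
\begin{equation}\label{eq:gap}
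\frac1K\sum_{k=1}^K\Lag_0(x^k,z^k,w)\le d^*+(1+\|w\|)\epsilon .
\end{equation}

\section{Examples of Applications}\label{sec:examples}
Theorem~\ref{main} states that ADMM produces an $\epsilon$-solution. We first describe what this means in several cases.

\subsection{Non-Convex Reformulations of Convex Problems}
Let $\mathcal M$ be a linear map, and consider
$$
(\text{F})\qquad\left\{\begin{array}{rl}\inf\limits_{U,V,S}&\frac12(\|U\|^2+\|V\|^2)+\psi(S)\\&\mathcal M(UV^T)+S=B,\end{array}\right.
$$
where $\psi$ is convex and $U,V$ have any number of columns. This problem is homogeneous, and $H(0)=I$. We have $d(W)=-\la W,B\ra-h(W)$ if $\|\mathcal M^TW\|_{op}\le1$, and $d(W)=-\infty$ otherwise. Hence $d^*$ is at most the value $v^*$ of the convex problem $\inf\{\|L\|_*+\psi(S):\mathcal M(L)+S=B\}$. Let $\bar L$ and $\bar S$ be the averages of $U^k(V^k)^T$ and $S^k$ over an $\epsilon$-solution. Since $\|UV^T\|_*\le\frac12(\|U\|^2+\|V\|^2)$, convexity gives
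$$\|\bar L\|_*+\psi(\bar S)\le v^*+\epsilon,\qquad\|\mathcal M(\bar L)+\bar S-B\|\le\epsilon.$$

With $\mathcal M=I$ and $\psi=\lambda\|\cdot\|_1$, this is the formulation (RPCA2) of robust principal component analysis in \cite{GGC}. There, the number of columns must be at least the rank of the solution, slack variables must be added, and the conclusion is stationarity. Here a single column suffices, the formulation is exact, and the conclusion is global.

When $\psi$ is the indicator function of $\{0\}$, (F) covers matrix completion and quadratically regularized blind deconvolution. Noise may make the factored constraint infeasible. We need only that $B\in\opn{Im}(\mathcal M)$.

\subsection{Quadratically Constrained Quadratic Programs}\label{sec:qcqp}
Consider $\inf\{q_0(u):q(u)=0\}$ with arbitrary quadratics $q_0$ and $q$. Let $\ell_q(u,w)$ be its Lagrangian and $H_q(w)$ the Hessian of $\ell_q$ in $u$. Suppose that $H_q(w^0)\succ0$ and that the dual problem has a maximizer $w^*$. Write $\hat q_0,\hat q$ for the terms of degree two, let $u=\frac12(x_1+x_2)$ and $t=\frac12(x_1-x_2)$, and set
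$$f(x)=q_0(u)-\hat q_0(t)+\mu\|t\|^2,\qquad A(x)=q(u)-\hat q(t),$$
with $\mu=1+\max\{\|H_q(w^0)\|,\|H_q(w^*)\|\}$. Then $A$ is biaffine, and
$$\ell(x,w)=\ell_q(u,w)+\mu\|t\|^2-\tfrac12\la t,H_q(w)t\ra .$$
Thus $H(w^0)\succ0$, the dual optimal value is unchanged, and $\ell(x,w^*)\ge d^*+\|t\|^2$. By \eqref{eq:gap}, the average of $\|t^k\|^2$ over an $\epsilon$-solution is at most $(1+\|w^*\|)\epsilon$. The points $u^k$ therefore form an $O(\epsilon)$-solution of the relaxation of the original problem.

\subsection{Max-Cut}
Let $L$ be the Laplacian of a graph with nonnegative edge weights summing to one. Take $q_0(u)=-\frac14\la u,Lu\ra$, $q_i(u)=u_i^2-1$, and $w^0=(1,\ldots,1)$ in Section~\ref{sec:qcqp}. Then $H_q(w^0)\succeq I$ and $\|w^*\|\le1$. The constraint says that the entrywise product of $x_1$ and $x_2$ is the all-ones vector, and each ADMM subproblem separates into scalar quadratics. The matrix $Y=\frac1K\sum_ku^k(u^k)^T$ is $O(\epsilon)$-feasible and $O(\epsilon)$-optimal for the semidefinite program of \cite{GW}. After its diagonal is corrected, rounding gives the approximation ratio $0.878-O(\epsilon)$. As in \cite{SNS}, a Gaussian vector with covariance $Y$ can be accumulated without storing $Y$.

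\subsection{Problems without a Duality Gap}
Suppose that $(x^*,z^*)$ is feasible, $\phi(x^*,z^*)=d(w^*)$, and $H(w^*)\succeq\mu I$ with $\mu>0$. Then $\Lag_0(x,z,w^*)\ge d^*+\frac\mu2\|x-x^*\|^2$. By \eqref{eq:gap}, the average of $\|x^k-x^*\|^2$ is at most $2(1+\|w^*\|)\epsilon/\mu$. Most iterates are thus close to the global minimizer, however many other local minimizers there are.

\section{Main Results}\label{sec:main}
We analyze Algorithm~\ref{alg}. For $n=2$, the order of the blocks is $x_1,x_2,z$, and $\sigma=0$ gives the standard method of \cite{GGC}. For $n\ge3$, the blocks of $x$ are swept backward and then forward.

\begin{algorithm}[ht]
\caption{ADMM with perturbation radius $\sigma\ge0$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0$, $z^0\in\opn{dom}(\psi)$, $w^0$, $\rho$, $\sigma$
\FOR{$k=0,1,2,\ldots$}
\STATE $x\leftarrow x^k+\xi^k$, with $\xi^k$ drawn independently and uniformly from $\{\xi:\|\xi\|\le\sigma\}$
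\FOR{$i=n-1,\ldots,1,\ldots,n$}
\STATE $x_i\leftarrow\opn{argmin}_{x_i}\Lag_\rho(x,z^k,w^k)$
\ENDFOR
\STATE $x^{k+1}\leftarrow x$, and compute $z^{k+1}\in\opn{argmin}_z\Lag_\rho(x^{k+1},z,w^k)$
\STATE $w^{k+1}\leftarrow w^k+\rho(A(x^{k+1})+Qz^{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions and Main Results}
\begin{asm}\label{asm1}
The following hold for problem $(P)$.
\begin{description}
\item[A1.1] $f$ is quadratic, and $A$ is multiaffine of degree at most two.
\item[A1.2] $\psi$ is proper, closed, and convex, the $z$-subproblems have minimizers, and $h$ is Lipschitz continuous on bounded subsets of $\opn{dom}(h)$.
\item[A1.3] $w^0\in\opn{dom}(h)$, $H(w^0)\succ0$, and $d^*<\infty$.
\end{description}
\end{asm}

Given $\epsilon\in(0,1)$, fix any $w^*$ with $d(w^*)\ge d^*-\epsilon$, and let
$$R=\max\{2,\|w^0\|,\|w^*\|\},\qquad\BB=\{w\in\opn{dom}(h):\|w\|\le6R\}.$$
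Let $\Lambda\ge R$ be an upper bound for $\|x^0\|$, $\|Qz^0\|$, $|h(w^0)|$, $\|H(w^0)^{-1}\|$, the Lipschitz constant of $h$ on $\BB$, and
$$\sup_w\frac{\|H(w)\|+\|b(w)\|+|a(w)|}{1+\|w\|}.$$
If $d$ has a maximizer, then $R$ and $\Lambda$ can be taken independent of $\epsilon$. Put $\nu=2$ for homogeneous problems and $\nu=4$ otherwise.

\begin{thm}\label{main}
Suppose that Assumption~\ref{asm1} holds. There is an exponent $\alpha$, depending only on $n$, with the following property. Let $p\in(0,1)$, and suppose that
\begin{equation}\label{eq:params}
0<\sigma\le\rho\le1,\qquad\rho\,\log^2\frac{N}{\sigma p}\le\frac{\epsilon^\nu}{\Lambda^\alpha},\qquad K=\Big\lceil\frac{4R^2}{\rho\epsilon}\Big\rceil .
\end{equation}
Then, with probability at least $1-p$, the iterates $(x^1,z^1),\ldots,(x^K,z^K)$ of Algorithm~\ref{alg} form an $\epsilon$-solution of the relaxation, and $\|w^k\|\le5R$ for all $k\le K$.
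\end{thm}

\begin{rmk}
Take $\sigma=\rho$. Up to logarithms and a power of $\Lambda$, the number of iterations is $\epsilon^{-3}$ for homogeneous problems and $\epsilon^{-5}$ in general. Since $\sigma$ enters only through its logarithm, it can be made exponentially small at polynomial cost.
\end{rmk}

The next two theorems concern the unmodified method.

\begin{asm}\label{asm2}
We have $n=2$ and $\sigma=0$, the block $z$ is absent, and $A$ is biaffine. The function $f$ is real analytic, and $\nabla_i^2f\succeq\mu I$ for $i=1,2$ and some $\mu>0$.
\end{asm}

\begin{thm}\label{main2}
Suppose that Assumption~\ref{asm2} holds, and let $\rho>0$ be arbitrary. The following is true for almost every $(x^0,w^0)$. If $\{x^k\}$ is bounded and $\frac1K\sum_{k=1}^KA(x^k)$ converges, then the limit is the point of least norm in the affine hull of $\opn{Im}(A)$. In particular, if this affine hull contains $0$ and $x^k\to x^*$, then $A(x^*)=0$.
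\end{thm}

If noise makes the equation $A(x)=0$ unsolvable while $0$ remains in the affine hull, it follows that almost no run has convergent primal iterates. This is the behavior observed in \cite{GGC} for a nonsmooth objective.

\begin{thm}\label{main3}
Suppose that Assumption~\ref{asm2} holds, that $f$ is a strongly convex quadratic, and that $\{x:A(x)=0\}$ is nonempty with $\nabla A$ surjective at each of its points. There exists $\rho_0>0$ such that, for every $\rho\in(0,\rho_0)$ and almost every $(x^0,w^0)$, if $x^k\to x^*$, then $x^*$ is a global minimizer of $(P)$ and $f(x^*)=d^*$.
\end{thm}

\subsection{Discussion of Assumptions}
\subsubsection{Assumption A1.1}
The restriction to degree two is sharp. Consider
$$\min\{\tfrac12\|x\|^2:x_1x_2x_3=1\}.$$
A block update gives $x_i=(\rho-w)y/(1+\rho y^2)$, where $y$ is the product of the other two blocks. If $|w^0|\le\rho$ and the blocks remain in $[-1,1]$, then $|\rho-w^k|\le2\rho(k+1)$. For $\sigma=0$ and $|x_i^0|\le\eta:=\min\{1,1/(4\rho)\}$, induction gives $|x_i^k|\le2^{-k}\eta$. So for every $\rho$, an open set of initial points leads to the infeasible point $0$, and Theorems~\ref{main2} and~\ref{main3} do not extend. For $0<\sigma\le\frac12$ and $x^0=0$, the same estimate gives $|x^k_i|\le\sigma$ for all $k\le1/(8\rho\sigma)$. Hence Theorem~\ref{main} does not extend either.

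Nonsmooth terms cannot in general be allowed in the blocks of $x$. For a bilinear function on a product of cubes, the relaxation over random vectors is exact, and its value is NP-hard to approximate \cite{AN}.

\subsubsection{Assumptions A1.2 and A1.3}
The condition on $h$ holds when $\psi$ is a norm or the indicator function of a closed convex cone, since $h$ is then an indicator function. Inequality constraints are thus covered. It also holds when $\psi$ is strongly convex, since $h$ is then finite. If $f$ is strongly convex and $\psi$ is bounded below, one may take $w^0=0$. Finally, $d^*<\infty$ whenever the relaxation is feasible.

\subsubsection{The perturbation and the order of the blocks}
Theorem~\ref{main} holds for every $x^0$, and so the example of \cite{GGC} shows that it needs $\sigma>0$. We do not know whether a random initial point alone suffices; Theorems~\ref{main2} and~\ref{main3} identify limits, but do not assert that they exist. We also do not know whether Theorem~\ref{main} holds for the cyclic order when $n\ge3$. All examples in Section~\ref{sec:examples} can be run with $n=2$.

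\section{Preliminaries}\label{sec:prelim}
In Sections~\ref{sec:sweeps}, \ref{sec:general}, and~\ref{sec:proof1}, Assumption~\ref{asm1} is in force. There, $C$ denotes a positive number bounded by a power of $\Lambda$ whose exponent depends only on $n$, and $c$ denotes the reciprocal of such a number. Both may change from line to line, and $O(\cdot)$ hides a factor $C$. We have $\|D_i^{-1}\|\le\Lambda$ and
$$\|A(x)\|\le\Lambda(1+\|x\|)^2,\qquad\|\nabla A(x)\|\le\Lambda(1+\|x\|).$$
Also $|d^*|\le C$, because $d(w^0)\le d^*\le a(w^*)-h(w^*)+1$. Since $h$ is closed and is bounded on $\BB$, the convex set $\BB$ is compact.

\subsection{Gauss--Seidel Sweeps}\label{sec:sweeps}
Let $\Phi_\rho(x,v)$ be the point obtained from $x$ by minimizing $\ell(\cdot,v)+\frac\rho2\|A(\cdot)\|^2$ over the blocks $n-1,\ldots,1,\ldots,n$ in turn. Then
\begin{equation}\label{eq:sweep}
x^{k+1}=\Phi_\rho(x^k+\xi^k,\hat w^k),\qquad\hat w^k:=w^k+\rho Qz^k .
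\end{equation}
The map $\Phi_0(\cdot,v)$ is affine, and we write $G(v)$ for its linear part. Let $\Pi_i^v$ be the affine map that minimizes $\ell(\cdot,v)$ over block $i$. Write $H(v)=D+U(v)+U(v)^T$, with $D$ block diagonal and $U(v)$ strictly block upper triangular, and set
$$P(v)=(D+U(v))D^{-1}(D+U(v))^T .$$

\begin{lma}\label{frozen}
On $\{v:\|v\|\le6R\}$, the maps $P$ and $G$ are $C$-Lipschitz, and the following hold.
\begin{enumerate}
\item $cI\preceq P(v)\preceq CI$ and $P(v)\succeq H(v)$.
\item $\Phi_0(\Pi_n^vx,v)=x-P(v)^{-1}\nabla\ell(x,v)$.
\item If $\lambda_{min}(H(v))<-\delta<0$, then $G(v)$ has a real eigenvalue $\lambda\ge1+c\delta$ such that $\|G(v)^j\|\le C\lambda^j$ for all $j\ge0$.
\end{enumerate}
\end{lma}

\begin{lma}\label{penalized}
Let $s\ge1$, $\rho s^2\le1$, $\|x\|,\|x'\|\le s$, and $\|v\|,\|v'\|\le6R$. Every point visited in the computation of $\Phi_\rho(x,v)$ has norm at most $Cs$, and
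$$\|\Phi_\rho(x,v)-\Phi_\rho(x',v')-G(v)(x-x')\|\le C\rho s^2\|x-x'\|+Cs\|v-v'\| .$$
\end{lma}

\subsection{Iteration of Analytic Maps}
\begin{defi}\label{repel}
Let $\TT:\RR^q\to\RR^q$ be differentiable and let $E\subseteq\RR^q$. A point $y\in E$ is \emph{repelling in $E$} if there are a nonempty open cone $\CC$ and an index $k_1$ such that, for all $k\ge k_1$,
\begin{enumerate}
\item $\nabla\TT(\TT^ky)\,\CC\subseteq\CC$, and
\item $\TT^ky'-\TT^ky\notin\CC$ for every $y'\in E$.
\end{enumerate}
\end{defi}

\begin{lma}\label{null}
If $\TT$ is real analytic and $E$ is measurable, then the points that are repelling in $E$ form a null set.
\end{lma}
The Jacobian of $\TT$ is allowed to be singular everywhere.

\section{General Properties of ADMM}\label{sec:general}
In this section $0<\sigma\le\rho\le1$. We write
$$r^k=A(x^k)+Qz^k,\qquad s_k=1+\|x^k\|,\qquad S_k=\max_{j\le k}s_j .$$

\subsection{The Multiplier Update}
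\begin{lma}\label{dual}
Let $t^{k+1}=w^k+\rho A(x^{k+1})$.
\begin{enumerate}
\item $w^{k+1}=\opn{prox}_{\rho h}(t^{k+1})$ and $\hat w^{k+1}=2w^{k+1}-t^{k+1}$. Both are nonexpansive functions of $t^{k+1}$.
\item For every $v\in\RR^m$,
$$\Lag_0(x^{k+1},z^{k+1},v)+\frac{\|w^{k+1}-v\|^2-\|w^k-v\|^2}{2\rho}\le\ell(x^{k+1},w^{k+1})-h(w^{k+1}).$$
\item If $\|w^k\|\le5R$, then $\|r^{k+1}\|$ and $\|Qz^{k+1}\|$ are at most $3\Lambda s_{k+1}^2$.
\end{enumerate}
\end{lma}
\begin{proof}
Write $w=w^k$ and use $+$ for the index $k+1$. The optimality condition for $z^+$ is $-Q^Tw^+\in\partial\psi(z^+)$. Thus $z^+$ attains the supremum defining $h(w^+)$, and $-Qz^+\in\partial h(w^+)$. Since $w^+-t^+=\rho Qz^+$, and proximal maps are firmly nonexpansive, (1) follows.

The fraction in (2) equals $\la w^+-v,r^+\ra-\frac\rho2\|r^+\|^2$. The left side is therefore at most $\Lag_0(x^+,z^+,w^+)$, which equals the right side.

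For (3), $h$ is convex and is $\Lambda$-Lipschitz on its domain near $w$, so $h(w^+)\ge h(w)-\Lambda\rho\|r^+\|$. The subgradient inequality at $w^+$ gives $h(w)\ge h(w^+)+\rho\la Qz^+,r^+\ra$. Hence
$$\|r^+\|^2=\la A(x^+),r^+\ra+\la Qz^+,r^+\ra\le(\|A(x^+)\|+\Lambda)\|r^+\|,$$
and both bounds follow.
\end{proof}

In particular, $x^k$, $w^k$, and $Qz^k$ are continuous functions of the perturbations, and do not depend on which minimizers $z^j$ are selected.

\subsection{An Energy Inequality}
Call an index $k$ \emph{regular} if $\|w^j\|\le5R$ and $\rho s_j^2\le c_0$ for all $j\le k$, where $c_0\le1/(3\Lambda)$. For regular $k$ we have $\|Qz^k\|\le3\Lambda s_k^2$, so $\|\hat w^k\|\le6R$. Lemmas~\ref{penalized} and~\ref{dual} give
\begin{equation}\label{eq:step}
s_{k+1}\le Cs_k,\qquad\|w^{k+1}-w^k\|\le C\rho s_k^2 .
\end{equation}
We fix $c_0=c$ so small that the last bound is at most $1$. Then $w^{k+1}\in\BB$.

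\begin{lma}\label{error}
If $k\ge1$ is regular, then
$$x^{k+1}=x^k-P(w^k)^{-1}\nabla\ell(x^k,w^k)+e^k,\qquad\|e^k\|\le C\rho S_k^2s_k .$$
\end{lma}
\begin{proof}
The point $x'$ produced by an update of block $i$ satisfies
$$\nabla_i\ell(x',w^k)=-\rho\nabla_iA(x')^T(A(x')+Qz^k)=O(\rho s_k^3),$$
by Lemma~\ref{penalized}. Each update thus differs from an application of $\Pi_i^{w^k}$ by $O(\rho s_k^3)$. These maps are $C$-Lipschitz and $\|\xi^k\|\le\rho$, so $x^{k+1}=\Phi_0(x^k,w^k)+O(\rho s_k^3)$. The previous sweep ended with block $n$, which gives
$$\nabla_n\ell(x^k,w^k)=\rho\nabla_nA(x^k)^TQ(z^k-z^{k-1})=O(\rho S_k^2s_k).$$
Hence $\Pi_n^{w^k}x^k=x^k+O(\rho S_k^2s_k)$, and Lemma~\ref{frozen}(2) completes the proof.
\end{proof}

We do not use the augmented Lagrangian as a merit function. Instead, define
$$V_k(v)=\frac{\|w^k-v\|^2}{2\rho}+\frac14\la x^k,P(w^k)x^k\ra,\qquad\beta(x,w)=\frac12\la b(w),x\ra+a(w)-h(w).$$
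The next lemma replaces the indefinite quadratic on the right side of Lemma~\ref{dual}(2) by $\beta$, which is \emph{affine} in $x$.

\begin{lma}\label{energy}
If $k\ge1$ is regular, then for every $v\in\RR^m$,
$$\Lag_0(x^{k+1},z^{k+1},v)+V_{k+1}(v)-V_k(v)+c\|x^{k+1}-x^k\|^2\le\beta(x^k,w^k)+C\rho S_k^2s_k^2 .$$
\end{lma}
\begin{proof}
Write $x=x^k$, and evaluate $\ell,H,P,b,a$ at $w^k$. Let $\Delta=-P^{-1}\nabla\ell(x)$ and $y=x+\Delta$. Since $\ell$ is quadratic and $H\preceq P$,
\begin{align*}
\ell(y)-\ell(x)&\le-\tfrac12\la\Delta,P\Delta\ra,\\
\ell(x)&=-\tfrac12\la x,P\Delta\ra+\tfrac12\la b,x\ra+a,\\
\tfrac14\la y,Py\ra-\tfrac14\la x,Px\ra&=\tfrac12\la x,P\Delta\ra+\tfrac14\la\Delta,P\Delta\ra .
\end{align*}
Adding these relations gives
$$\ell(y,w^k)-h(w^k)+\tfrac14\la y,P(w^k)y\ra+c\|y-x^k\|^2\le\tfrac14\la x^k,P(w^k)x^k\ra+\beta(x^k,w^k).$$
On the left side, replace $(y,w^k)$ by $(x^{k+1},w^{k+1})$. By \eqref{eq:step} and Lemma~\ref{error}, this changes it by at most $Cs_k\|e^k\|+Cs_k^2\|w^{k+1}-w^k\|\le C\rho S_k^2s_k^2$. Now apply Lemma~\ref{dual}(2).
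\end{proof}

\subsection{Negative Curvature Causes a Burst}
The following lemma is the only place where randomness is used. Its proof adapts the coupling of \cite{JGNKJ} to account for feedback through the multiplier.

\begin{lma}\label{escape}
Let $\delta>0$, $\Gamma\ge1$, and an integer $T\ge2$ satisfy $\rho T\Gamma\le c$. Let $\EE_k$ be the event that
$$k+T-1\text{ is regular},\qquad\sum_{j=k}^{k+T-1}s_j^2\le\Gamma,\qquad\lambda_{min}(H(w^k))<-\delta .$$
Then $\Pr(\EE_k)\le4N\sqrt\Gamma\,\sigma^{-1}(1+c\delta)^{1-T}$.
\end{lma}
\begin{proof}
Condition on all perturbations other than $\xi^k$. This determines $x^k,w^k,\hat w^k$, and we may assume that $\lambda_{min}(H(w^k))<-\delta$. Let $G=G(w^k)$, let $\lambda$ be as in Lemma~\ref{frozen}(3), and let $e$ be a corresponding eigenvector.

Suppose that $\EE_k$ occurs for two values of $\xi^k$ whose difference $u_0$ is parallel to $e$. For $1\le j<T$, let $u_j$ be the difference of the two values of $x^{k+j}$. For $0\le j<T$, let $\mu_j$ be the larger of the two values of $s_{k+j}$, so that $\sum_j\mu_j^2\le2\Gamma$. By Lemma~\ref{dual}(1) and induction, the two values of $\hat w^{k+j}$ differ by at most $C\rho\sum_{i=1}^j\mu_i\|u_i\|$. By Lemma~\ref{dual}(3), both are within $C\rho\Gamma$ of $w^k$. From \eqref{eq:sweep} and Lemma~\ref{penalized}, for $j\le T-2$,
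$$\|u_{j+1}-Gu_j\|\le C\rho\Gamma\|u_j\|+C\rho\mu_j\sum_{i=1}^j\mu_i\|u_i\| .$$

We claim that $\|u_j-\lambda^ju_0\|\le\frac12\lambda^j\|u_0\|$ for $j<T$. If this holds for all indices below $j$, then
$$\|u_j-\lambda^ju_0\|\le\sum_{i<j}\|G^{j-1-i}\|\,\|u_{i+1}-Gu_i\|\le C\rho\lambda^j\|u_0\|\Big(T\Gamma+\Big(\sum_{i<T}\mu_i\Big)^2\Big).$$
Since $(\sum_i\mu_i)^2\le2T\Gamma$ and $\rho T\Gamma\le c$, the claim follows by induction.

Therefore $\frac12\lambda^{T-1}\|u_0\|\le\|u_{T-1}\|\le2\sqrt\Gamma$. The set of values of $\xi^k$ for which $\EE_k$ occurs thus meets each line parallel to $e$ in a set of diameter at most $4\sqrt\Gamma\lambda^{1-T}$. The volume of the ball of radius $\sigma$ is at least $\sigma/N$ times the area of a central section. The bound follows from Fubini's theorem.
\end{proof}

\section{Convergence Analysis of Multiaffine ADMM}\label{sec:conv}
\subsection{Proof of Theorem \ref{main}}\label{sec:proof1}
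The proof rests on a dichotomy. If $x$ is large during a window of iterations, then energy is dissipated. If $x$ is small, then by Lemma~\ref{escape} the multiplier is nearly dual feasible, so there is little energy to begin with.

Let $0<\delta\le1/(2\Lambda)$ and $\rho\le\delta^2$. Put $\gamma=1$ for homogeneous problems and $\gamma=1/\delta$ otherwise, so that $\|b(w)\|\le C\delta\gamma$ on $\BB$. Define
$$\Theta=\delta^2/\rho,\qquad\KK=\{v\in\BB:H(v)\succeq\delta I\},\qquad V_k=\min_{v\in\KK}V_k(v).$$
The set $\KK$ is compact and contains $w^0$. By considering $(1-2\Lambda\delta)w+2\Lambda\delta w^0$, we see that
\begin{equation}\label{eq:dist}
w\in\BB\ \text{ and }\ H(w)\succeq-\delta I\quad\Longrightarrow\quad\opn{dist}(w,\KK)\le C\delta .
\end{equation}

\begin{lma}\label{drift}
There is a constant $C_1$ with the following property. Let $B\ge1$ satisfy $B\delta\le c$, let $k\ge1$, and suppose that
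\begin{equation}\label{eq:ind}
\|w^j\|\le5R\quad\text{and}\quad V_j\le B\Theta\qquad\text{for }1\le j\le k.
\end{equation}
Then $k$ is regular, $S_k^2\le CB\Theta$, and $V_{k+1}-V_k\le-\frac{\delta}{16}s_k^2+C_1B\delta\gamma^2$.
\end{lma}
\begin{proof}
Since $P\succeq cI$ and $\Theta\ge1$, we have $S_k^2\le CB\Theta$. Thus $\rho S_k^2\le CB\delta^2\le c_0$, and $k$ is regular. Let $v$ attain the minimum defining $V_k$, so that $\|w^k-v\|\le\sqrt{2B}\,\delta$. By \eqref{eq:weak} and \eqref{eq:step},
\begin{align*}
\Lag_0(x^{k+1},z^{k+1},v)&\ge\tfrac\delta2\|x^{k+1}\|^2-C\delta\gamma s_k+a(v)-h(v),\\
\beta(x^k,w^k)&\le C\delta\gamma s_k+a(v)-h(v)+CB\delta .
\end{align*}
For $\delta\le c$, we also have $\frac\delta2\|x^{k+1}\|^2+c\|x^{k+1}-x^k\|^2\ge\frac\delta4\|x^k\|^2\ge\frac\delta8s_k^2-\frac\delta4$. Lemma~\ref{energy} now gives
$$V_{k+1}-V_k\le-\tfrac\delta8s_k^2+C\delta\gamma s_k+CB\delta+CB\delta^2s_k^2 .$$
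Finally, $C\gamma s_k\le\frac1{32}s_k^2+8C^2\gamma^2$ and $CB\delta\le\frac1{32}$.
\end{proof}

We next show that $\beta$ is at most $d^*$ on average, up to a small error.

\begin{lma}\label{average}
Suppose that the hypotheses of Lemma~\ref{drift} hold with $B\le C$, and that $\sum_{j=1}^ks_j^2\ge\delta/\rho$. Then
$$\sum_{j=1}^k\big(\beta(x^j,w^j)-d^*\big)\le C\delta\sum_{j=1}^ks_j^2 .$$
\end{lma}
\begin{proof}
We have $s_j^2\le C\Theta\le\delta/\rho$ for $j\le k+1$. We can therefore partition $\{1,\ldots,k\}$ into intervals $I$ whose masses $\omega=\sum_{j\in I}s_j^2$ lie in $[\delta/\rho,3\delta/\rho]$. Fix such an interval, and let $t$ be its length. Then $t\ge\omega/(C\Theta)\ge c/\delta$, so
$$\Theta/t\le C\delta^3/\rho\le C\delta^2\omega .$$
By \eqref{eq:step} and \eqref{eq:ind}, there is a single $v\in\KK$ with $\|w^j-v\|\le C\delta$ for all $j\in I$. Lemma~\ref{error} then gives
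$$\nabla\ell(x^j,v)=-P(v)(x^{j+1}-x^j)+O(\delta s_j),\qquad j\in I.$$
Let $\bar x$ be the average of $x^j$ over $I$, and let $g=\nabla\ell(\bar x,v)$. Summing over $I$ yields $t\|g\|\le C\sqrt\Theta+C\delta\sqrt{t\omega}$. Hence
$$t\|g\|^2\le C\delta^2\omega,\qquad t\|\bar x\|^2\le\omega,$$
where the second bound is Jensen's inequality. Since $\ell(\cdot,v)$ is $\delta$-strongly convex,
$$\beta(\bar x,v)=\ell(\bar x,v)-h(v)-\tfrac12\la\bar x,g\ra\le d(v)+\frac{\|g\|^2}{2\delta}+\tfrac12\|\bar x\|\|g\|\le d^*+\frac{C\delta\omega}{t}.$$
As $\beta$ is affine in $x$, we have $\sum_{j\in I}\beta(x^j,w^j)\le t\beta(\bar x,v)+C\delta\omega\le td^*+C\delta\omega$. Summing over the intervals completes the proof.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{main})]
Let $\tau=\log(N/(\sigma p))$, and set
$$B=C_2+2,\qquad\delta=\epsilon/C_3,\qquad T=\lceil C_4\tau/\delta\rceil,\qquad\Gamma=16C_1B\gamma^2T .$$
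The constants $C_2$, $C_3$, $C_4$, and $\Lambda^\alpha$ are taken sufficiently large, in this order. Since $\gamma^2/\delta^2=\delta^{-\nu}$, condition \eqref{eq:params} gives $\rho\le\delta^2$ and $\rho T\Gamma\le c$. As $T\ge1/\delta$, it follows that
\begin{equation}\label{eq:scales}
\rho\Gamma\le\delta,\qquad\Gamma/T\le\Theta,\qquad TC_1B\delta\gamma^2=\delta\Gamma/16\le\Theta .
\end{equation}
Moreover, $K\le\sigma^{-2}$ and $\Gamma\le\sigma^{-1}$. By Lemma~\ref{escape}, the probability that one of $\EE_1,\ldots,\EE_K$ occurs is at most $4N\sigma^{-4}(1+c\delta)^{1-T}$, which is at most $p$ when $C_4$ is large. Assume that none occurs.

We prove \eqref{eq:ind} for $k\le K$ by induction. The index $0$ is regular, so \eqref{eq:step} gives $s_1\le C$ and $\|w^1-w^0\|\le C\rho\le1$. Thus $\|w^1\|\le5R$ and $V_1\le C_2\Theta$. Now suppose that \eqref{eq:ind} holds for some $k<K$, so that Lemma~\ref{drift} applies at each of the indices $1,\ldots,k$.

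\emph{The bound on $V_{k+1}$.} Divide the positive integers into consecutive windows of length $T$, and consider a window $\{j,\ldots,j+T-1\}\subseteq\{1,\ldots,k\}$. If the sum of $s_i^2$ over the window exceeds $\Gamma$, then Lemma~\ref{drift} gives $V_{j+T}\le V_j$. Otherwise $H(w^j)\succeq-\delta I$, because $\EE_j$ does not occur. In that case, some $i$ in the window has $s_i^2\le\Gamma/T\le\Theta$, and $\|w^i-w^j\|\le C\rho\Gamma\le C\delta$. By \eqref{eq:dist}, $V_i\le C_2\Theta$ with a constant $C_2$ that does not depend on $B$. By Lemma~\ref{drift} and \eqref{eq:scales}, the energy increases by at most $\Theta$ in $T$ or fewer steps, so $V_{j+T}\le(C_2+1)\Theta$.

It follows that the energy is at most $(C_2+1)\Theta$ at every first index of a window up to $k+1$. Hence $V_{k+1}\le B\Theta$.

\emph{The bound on $w^{k+1}$.} If $\sum_{j=1}^ks_j^2<\delta/\rho$, then \eqref{eq:step} gives $\|w^{k+1}-w^0\|\le C\delta\le1$. Otherwise, sum Lemma~\ref{energy} over the indices $1,\ldots,k$, add Lemma~\ref{dual}(2) for the index $0$, and apply Lemma~\ref{average}. Since $\rho S_k^2\le C\delta^2$, we obtain, for every $v$,
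\begin{equation}\label{eq:regret}
\sum_{j=1}^{k+1}\big(\Lag_0(x^j,z^j,v)-d^*\big)+\frac{\|w^{k+1}-v\|^2}{2\rho}\le\frac{\|w^0-v\|^2}{2\rho}+C+C\delta\sum_{j=1}^ks_j^2 .
\end{equation}
For $v=w^0$, the $j$-th summand on the left is at least $cs_j^2-C$. Since $\delta$ is small, $\sum_{j=1}^ks_j^2\le CK$. The last two terms of \eqref{eq:regret} therefore total at most $C+C\delta K\le\epsilon K/4$. For $v=w^*$, each summand on the left is at least $-\epsilon$, by \eqref{eq:weak}. Thus
$$\|w^{k+1}-w^*\|^2\le4R^2+\tfrac52\rho\epsilon K\le16R^2,$$
and $\|w^{k+1}\|\le5R$. This completes the induction.

Since $K-1\ge\delta/\rho$, inequality \eqref{eq:regret} holds for $k=K-1$. Taking $v=0$, we find
$$\frac1K\sum_{j=1}^K\phi(x^j,z^j)\le d^*+\frac{R^2}{2\rho K}+\frac\epsilon4\le d^*+\epsilon .$$
Finally, $\frac1K\sum_{j=1}^Kr^j=(w^K-w^0)/(\rho K)$ has norm at most $6R/(\rho K)\le\epsilon$.
\end{proof}

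\subsection{Proof of Theorem \ref{main2}}
Under Assumption~\ref{asm2}, the subproblems are strongly convex and analytic, and an iteration does not use the previous value of $x_1$. By the implicit function theorem, ADMM is the iteration of a real analytic map $\TT_\rho:(x_2,w)\mapsto(x_2^+,w^+)$.

\begin{proof}[Proof (of Theorem~\ref{main2})]
Let $F=f+\frac\rho2\|A\|^2$, so that $\nabla_i^2F\succeq\mu I$. Write
$$\la w,A(x)\ra=\la x_1,M(w)x_2\ra+\la B_1w,x_1\ra+\la B_2w,x_2\ra+\la w,A(0)\ra,$$
with $M,B_1,B_2$ linear. The optimality conditions of the two subproblems are
\begin{equation}\label{eq:foc}
\nabla_1F(x_1^+,x_2)+M(w)x_2+B_1w=0,\qquad\nabla_2F(x_1^+,x_2^+)+M(w)^Tx_1^++B_2w=0 .
\end{equation}
For an integer $L$, let $E_L$ be the closed set of initial states with $\|x_2^0\|\le L$ and $\|x^k\|\le L$ for all $k\ge1$. Consider $y\in E_L$ for which the average of $A(x^k)$ tends to a limit $r$. Then $r$ lies in the affine hull of $\opn{Im}(A)$, and $w^k/(\rho k)\to r$. Put $\bar M=M(r)$.

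If $\bar M=0$, divide \eqref{eq:foc} by $\rho k$ and let $k\to\infty$ to obtain $B_1r=0$ and $B_2r=0$. Then $\la r,A(\cdot)\ra$ is constant, so $r$ is the point of least norm in the affine hull. By Lemma~\ref{null}, it remains to show that $y$ is repelling in $E_L$ whenever $\bar M\ne0$.

Compare the run from $y$ with the run from any $y'\in E_L$. Let $(u,\omega)$ be the difference of their states at time $k$, let $(u^+,\omega^+)$ be the difference at time $k+1$, and let $\zeta$ be the difference of their values of $x_1^{k+1}$. With $M_k=M(w^k)$ taken along the run from $y$, subtracting the equations \eqref{eq:foc} and the multiplier updates gives
\begin{equation}\label{eq:secant}
\begin{gathered}
F_1\zeta+M_ku=O(\|u\|+\|\omega\|),\qquad F_2u^++M_k^T\zeta=O(\|\zeta\|+\|\omega\|),\\
\omega^+=\omega+O(\|\zeta\|+\|u^+\|).
\end{gathered}
\end{equation}
Here $F_i$ is an average of $\nabla_i^2F$ over a segment, so $\mu I\preceq F_i\preceq\mu'I$. The number $\mu'$ and the implied constants depend only on $L$, $\rho$, and the problem. The same relations hold for a tangent vector $(u,\omega)$ and its image under $\nabla\TT_\rho(\TT_\rho^ky)$.

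Let $\theta$ be the smallest positive singular value of $\bar M$, divided by $\mu'$. Then
\begin{equation}\label{eq:lower}
\|\bar M^TF_1^{-1}g\|\ge\theta\|g\|\ \text{ for }g\in\opn{Im}(\bar M),\qquad\|\bar MF_2^{-1}g\|\ge\theta\|g\|\ \text{ for }g\in\opn{Im}(\bar M^T).
\end{equation}
Indeed, in each case one takes the inner product with the preimage of $g$ of least norm.

For small $\eta>0$, the cone $\CC=\{(u,\omega):\|\bar Mu\|>\eta(\|u\|+\|\omega\|)\}$ is open and nonempty. Let $t=\rho k$, so that $M_k=t(\bar M+o(1))$. For $(u,\omega)\in\CC$, put $g=\bar M^TF_1^{-1}\bar Mu$; by \eqref{eq:lower}, $\|g\|\ge\theta\|\bar Mu\|$. From \eqref{eq:secant},
$$\zeta=-tF_1^{-1}\bar Mu+o(t\|\bar Mu\|),\qquad u^+=t^2F_2^{-1}g+o(t^2\|g\|)$$
as $k\to\infty$, uniformly in $y'$ and in $(u,\omega)\in\CC$. Consequently,
$$\|\bar Mu^+\|\ge(\theta-o(1))\,t^2\|g\|,\qquad\|u^+\|+\|\omega^+\|\le(\theta'+o(1))\,t^2\|g\|,$$
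with $\theta'$ independent of $\eta$. Fix $\eta<\theta/\theta'$. Then for all large $k$, $(u,\omega)\in\CC$ implies that $(u^+,\omega^+)\in\CC$ and $\|\bar Mu^+\|\ge2\|\bar Mu\|$.

For tangent vectors, this is condition (1) of Definition~\ref{repel}. Condition (2) holds because a difference lying in $\CC$ at such a time would grow without bound, whereas $\|u\|\le2L$.
\end{proof}

\subsection{Proof of Theorem \ref{main3}}
\begin{proof}
Let $\Sigma$ be the set of pairs $(x,w)$ with $A(x)=0$ and $\nabla\ell(x,w)=0$. The values of $f$ on $\Sigma$ are its critical values on the feasible manifold. They form a semialgebraic set, which is null by Sard's theorem and hence finite. Since $f$ is coercive and $\nabla A$ is surjective, $\Sigma$ is compact. So is $\Sigma'=\{(x,w)\in\Sigma:f(x)>d^*\}$.

If $(x,w)\in\Sigma'$, then $H(w)\not\succeq0$, since otherwise $f(x)=d(w)\le d^*$. The state $(x_2,w)$ is a fixed point of $\TT_\rho$ for every $\rho\ge0$. The Jacobian of $\TT_0$ is block triangular, with diagonal blocks $D_2^{-1}H_{21}D_1^{-1}H_{12}$ and $I$. The first of these has an eigenvalue greater than $1$, because the Schur complement $D_2-H_{21}D_1^{-1}H_{12}$ is not positive semidefinite. By continuity and compactness, there is $\rho_0>0$ such that $\nabla\TT_\rho$ has spectral radius greater than $1$ at all of these fixed points whenever $\rho<\rho_0$.

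Fix such a $\rho>0$ and such a fixed point, with Jacobian $J$. Split each vector as $u=u'+u''$, where $u'$ belongs to the spectral subspace of $J$ for the eigenvalues of modulus greater than $1$, and $u''$ to the complementary spectral subspace. In suitable norms, $\|Ju'\|\ge\lambda'\|u'\|$ and $\|Ju''\|\le\lambda''\|u''\|$, with $\lambda'>\max\{1,\lambda''\}$. Every matrix close to $J$ therefore maps the cone $\CC=\{u:\|u'\|>\|u''\|\}$ into itself, and expands $\|u'\|$ on $\CC$ by a fixed factor greater than $1$. On a small open ball about the fixed point, this applies to $\nabla\TT_\rho$ and to its averages over segments. Let $E$ be the set of initial states whose orbits remain in the ball from a given time on. Every point of $E$ is repelling in $E$, so $E$ is null by Lemma~\ref{null}. Finitely many such balls cover the states arising from $\Sigma'$. Hence almost no run converges to a point of $\Sigma'$.

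Now exclude this null set and that of Theorem~\ref{main2}, and suppose that $x^k\to x^*$. Then $A(x^*)=0$. The conditions \eqref{eq:foc} have the form $J_k^Tw^k=-g_k$, with $J_k\to\nabla A(x^*)$ and $g_k\to\nabla f(x^*)$. By surjectivity, $w^k$ converges to some $\bar w$, and $(x^*,\bar w)\in\Sigma\setminus\Sigma'$. Thus $f(x^*)\le d^*$, and the result follows from \eqref{eq:weak}.
\end{proof}

\appendix
\section{Proofs of Technical Lemmas}\label{apdx}
\subsection{Proof of Lemma \ref{frozen}}
\begin{proof}
We omit the argument $v$. Both $P$ and $G$ are products of at most $2n$ matrices that are affine in $v$ with coefficients bounded by $C$. They are therefore bounded and Lipschitz. Since $(D+U)^{-1}=\sum_{j=0}^{n-1}(-D^{-1}U)^jD^{-1}$, we have $\|P^{-1}\|\le C$. Also $P=H+UD^{-1}U^T\succeq H$, which proves (1).

Let $g=\nabla\ell(x)$. Minimizing over the blocks $n,\ldots,1$ gives a point $x'$ with $(D+U)(x'-x)=-g$. Minimizing next over $1,\ldots,n$ gives $x''$ with
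$$(D+U^T)(x''-x')=-\nabla\ell(x')=-U^T(x'-x).$$
Hence $(D+U^T)(x''-x)=D(x'-x)$, and so $P(x''-x)=-g$. The repeated update of block $1$ has no effect, so $x''=\Phi_0(\Pi_nx)$. This proves (2).

Let $\pi$ be the linear part of $\Pi_n$. Then $\pi^2=\pi$ and $\pi G=G$, and by (2), $G\pi=P^{-1}(P-H)$. This matrix is self-adjoint and positive semidefinite in the inner product defined by $P$. Its largest eigenvalue is
$$\lambda=1+\max_{u\ne0}\frac{-\la u,Hu\ra}{\la u,Pu\ra}\ge1+c\delta,$$
and $\|(G\pi)^j\|\le C\lambda^j$. A corresponding eigenvector $e$ lies in the range of $\pi$, so $Ge=G\pi e=\lambda e$. Finally, $G^j=(G\pi)^{j-1}G$ for $j\ge1$, which proves (3).
\end{proof}

\subsection{Proof of Lemma \ref{penalized}}
\begin{proof}
Consider an update of block $i$ from a point of norm $O(s)$. Write $A(x)=Jx_i+q$ and $\nabla_i\ell(x,v)=D_ix_i+g$, where $J$, $q$, and $g$ do not depend on $x_i$. Then $J,g=O(s)$ and $q=O(s^2)$. The derivatives of $J$ and $g$ in $x$ are $O(1)$, that of $q$ is $O(s)$, and the derivative of $g$ in $v$ is $O(s)$. The new block solves
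$$(D_i+\rho J^TJ)x_i^+=-g-\rho J^Tq .$$
The inverse of the matrix on the left has norm at most $\Lambda$, and it equals $D_i^{-1}+O(\rho s^2)$. Since $\rho s^2\le1$, we get $x_i^+=O(s)$. Differentiating the equation shows that the derivative of $x_i^+$ in $x$ differs by $O(\rho s^2)$ from its value for $\rho=0$, and that its derivative in $v$ is $O(s)$. Composing the $2n-2$ updates gives $\nabla_x\Phi_\rho=G(v)+O(\rho s^2)$ and $\nabla_v\Phi_\rho=O(s)$. The result follows by integrating along the segments from $(x,v)$ to $(x',v)$ and from $(x',v)$ to $(x',v')$.
\end{proof}

\subsection{Proof of Lemma \ref{null}}
\begin{proof}
Let $q_k$ be the maximal rank of the Jacobian of $\TT^k$. The sequence $q_k$ is nonincreasing, so it is constant from some index $k_0$ on. A nonzero analytic function vanishes only on a null set. Hence, for almost every $y$, the rank of $\nabla\TT^k(y)$ equals $q_k$ for all $k$. Suppose that such a point $y$ is repelling in $E$, and let $k=k_0+k_1$. In the identity
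$$\nabla\TT^k(y)=\nabla\TT^{k_0}(\TT^{k_1}y)\,\nabla\TT^{k_1}(y),$$
the left side has rank $q_{k_0}$, and the first factor on the right has rank at most $q_{k_0}$. These two matrices therefore have the same range. By condition (1) of Definition~\ref{repel}, this range meets $\CC$. Choose $u$ with $\nabla\TT^k(y)u\in\CC$.

Since $\CC$ is an open cone, $\TT^k(y+tu')-\TT^ky\in\CC$ for all $u'$ in a small ball about $u$ and all small $t>0$. By condition (2), none of the points $y+tu'$ belongs to $E$. Thus $y$ is not a density point of $E$, and the result follows from the Lebesgue density theorem.
\end{proof}
\end{document}
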